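# A short proof of density-preserving quantization on unweighted kNN graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $K$-medoids of the unweighted $k$-nearest neighbor graph on $n$ i.i.d. samples from a density $p$ on $\mathbb R^d$. The main theorem of Alamgir, Lugosi and von Luxburg (2014) says that, as $K$ grows, the medoids are themselves distributed according to $p$. We give a short, self-contained proof. It rests on one concentration bound for a histogram, a scaling inequality on cubes, and the equality case of the arithmetic–geometric mean inequality. It needs no limiting metric, no theorem from quantization theory, and no uniqueness assumption. Boundary effects, which the original analysis sets aside, are handled under the interior cone condition.

**Keywords:** Vector quantization, kNN graph, medoids, shortest path distance

## 1. Introduction

A quantizer replaces a large data set by a small number of centers. If the centers are to stand in for the data, they should be spread in the same way as the data. Euclidean $K$-means fails this test, since its centers have limiting density proportional to $p^{d/(d+2)}$ (Graf and Luschgy, 2000). Alamgir, Lugosi and von Luxburg (2014) found a remedy: measure distances by counting edges in the $k$-nearest neighbor (kNN) graph. Their main result, Theorem 8, states that the optimal $K$-medoids for this distance follow $p$ when

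$$k\ge(\log n)^{1+\alpha},\qquad k\log n/n\to0,\qquad K\to\infty,\qquad Kk/n\to0,$$

where $\alpha>0$ is fixed.

How much machinery does this result need? The original argument, which is the only one we know of, passes through a Riemannian metric with length element $p^{1/d}\|dx\|$, called the PD-distance. It imports the convergence of graph distances to this metric from Alamgir and von Luxburg (2012), and the equidistribution of optimal quantizers on manifolds from Gruber (2004). It links the two by an eight-term error decomposition and a covering number bound, assuming that the PD-optimal centers are unique. The step from errors to centers is carried out there only for fixed $K$. The recent consistency theorem of Groisman et al. (2026) for estimated metrics also keeps $K$ fixed.

We work directly on the graph, one small cube at a time. Inside such a cube, counting edges amounts to measuring Euclidean length in a known unit. Tiling the cubes with a good pattern of centers bounds the optimal error from above. Conversely, a cube with few centers must carry a large error. The two bounds are compatible only if the centers follow $p$.

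The ingredients have well-known ancestors. The tiling argument goes back to Zador (1982), and the Euclidean limit distribution to Bucklew (1984). Isolating a cube by adding finitely many centers is a standard device (Graf and Luschgy, 2000). Passing to limit measures and differentiating them follows the variational approach of Bouchitté et al. (2002) and Mosconi and Tilli (2005). Our edge counts are local versions of arguments of Alamgir and von Luxburg (2012) and Arias-Castro et al. (2018). Our contribution is to show that the Euclidean argument runs on the graph itself, with a histogram as its only probabilistic input.

The proof covers the whole parameter range above. It requires only $k/\log n\to\infty$, $K\to\infty$ and $Kk/n\to0$, and it replaces Lipschitz continuity of $p$ by continuity. Two points of the original statement have to be made precise. We read "following a density" as weak convergence. Where the original analysis ignores boundary effects, we assume the interior cone condition and prove that they are harmless. Sections 2 and 5 explain both choices.

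## 2. Definitions and formal setup

Let $\mathcal X\subset\mathbb R^d$ be compact. Let $P$ be a probability measure whose density $p$ vanishes outside $\mathcal X$ and is continuous on $\mathcal X$, where $0<p_{\min}\le p\le p_{\max}$. Draw $X_1,X_2,\dots$ independently from $P$. Write $V_n=\{X_1,\dots,X_n\}$ and let $P_n$ be the empirical measure.

The graph $G_n$ joins two points of $V_n$ when either is one of the $k$ nearest neighbors of the other. We write $D_{sp}(x,y)$ for the least number of edges on a path from $x$ to $y$, with value $\infty$ if there is no path, and $D_{sp}(x,A)=\min_{y\in A}D_{sp}(x,y)$. The Euclidean distance to a set is $\operatorname{dist}(x,A)$, and $\eta_d$ is the volume of the unit ball. All cubes are closed. We discard the null event that distances tie or that a sample point lies on a face of a dyadic cube.

**Definition 1 (Following a density)** *Finite sets $A_n\subset\mathcal X$ follow $p$ if the uniform probability measures on $A_n$ converge weakly to $P$. Equivalently, $|A_n\cap S|/|A_n|\to P(S)$ for every Borel set $S$ with $P(\partial S)=0$.*

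Alamgir et al. (2014) word this definition for all measurable $S$. Some restriction has to be understood, because every sequence fails for the countable set $S=\bigcup_nA_n$.

**Definition 2 (Interior cone condition)** *The set $\mathcal X$ satisfies the cone condition if, for some $\rho_0>0$, each of its points lies in a convex subset of $\mathcal X$ that contains a ball of radius $\rho_0$.*

Examples are convex bodies, compact domains with smooth or Lipschitz boundary, and finite unions of these. Shrinking the convex set towards the point shows that, uniformly in $x\in\mathcal X$ and $0<r\le\rho_0$,

$$x\text{ lies in a convex subset of }\mathcal X\text{ of diameter }O(r)\text{ that contains a ball of radius }r.\tag{1}$$

In particular $\partial\mathcal X$ has no Lebesgue density point, so it has volume zero.

Besides Bernstein's inequality and the basic properties of weak convergence, we use Lebesgue's differentiation theorem in the following form (Rudin, 1987, Theorem 7.14). Let $\mu$ be a finite Borel measure whose absolutely continuous part has density $q$. Then, for almost every $x$, we have $\mu(Q)/\operatorname{Vol}(Q)\to q(x)$ as the dyadic cubes $Q\ni x$ shrink to $x$.

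## 3. Vector quantization

Fix an exponent $t\ge1$ and put $s=t/d$. The original theorem is stated for $t=2$. The quantization error of a set $A\subset V_n$ is

$$\Phi_n(A)=\int D_{sp}(x,A)^t\,P_n(dx).$$

A set of *optimal $K$-medoids* is any minimizer of $\Phi_n$ among the sets of $K$ vertices.

We compare $\Phi_n$ with a Euclidean constant. For a finite nonempty pattern $Z\subset[0,1]^d$, define

$$\theta(Z)=|Z|^s\int_{[0,1]^d}\operatorname{dist}(x,Z)^t\,dx,\qquad\theta=\inf_Z\theta(Z).$$

The infimum runs over patterns of all sizes. We never need its value.

**Lemma 3 (Euclidean error in a cube)** *We have $0<\theta<\infty$, and the following hold for every cube $Q$.*

1. *Every finite nonempty $Z\subset\mathbb R^d$ satisfies*
$$\int_Q\operatorname{dist}(x,Z)^t\,dx\ge\theta\operatorname{Vol}(Q)^{1+s}|Z|^{-s}.$$
2. *Cut $Q$ into $m^d$ equal cubes and place a scaled copy of a pattern $Z$ in each. The union $Z_Q$ of the copies satisfies*
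$$\int_Q\operatorname{dist}(x,Z_Q)^t\,dx\le\theta(Z)\operatorname{Vol}(Q)^{1+s}(m^d|Z|)^{-s}.$$

**Proof** The balls of radius $(2\eta_d|Z|)^{-1/d}$ around the points of a pattern $Z$ cover at most half of the unit cube. Hence $\frac12(2\eta_d)^{-s}\le\theta(Z)<\infty$.

*Part 1.* Projecting $Z$ onto $Q$ increases neither $|Z|$ nor its distance from any point of $Q$. Now rescale $Q$ to the unit cube.

*Part 2.* Each of the $m^d$ cubes contributes at most $\theta(Z)|Z|^{-s}(\operatorname{Vol}(Q)/m^d)^{1+s}$. ∎

## 4. Quantization with the shortest path distance

Here is the picture behind the theorem. Near an interior point $x$, an edge can span a length proportional to $p(x)^{-1/d}$. Centers with density $q$ have spacing proportional to $q(x)^{-1/d}$. The error should therefore be proportional to $\int(p/q)^s\,dP$, which is smallest for $q=p$.

**Theorem 4 (The medoids follow the density)** *Let $\mathcal X$ satisfy the cone condition, and let $k=k_n$ and $K=K_n$ satisfy*

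$$k/\log n\to\infty,\qquad K\to\infty,\qquad Kk/n\to0.$$

*Then, with probability one, every sequence $A_n$ of optimal $K$-medoids follows $p$. So does every sequence of sets of $K$ vertices whose error is within a factor $1+o(1)$ of the optimum.*

The proof uses three lengths. The edge scale is $c_n=(k/(n\eta_d))^{1/d}$, and the scale of the gaps between centers is $h_n=K^{-1/d}$. The third length $r_n$ is a power of $2$ with $r_n^d=\Theta(\sqrt{k\log n}/n)$. The assumptions give

$$(\log n/n)^{1/d}\ll r_n\ll c_n\ll h_n\ll1,\tag{2}$$

where $\ll$ means that the ratio tends to zero. We call the dyadic cubes of side $r_n$ *boxes*.

### 4.1. The graph is locally Euclidean

The number of sample points in a box $C$ is binomial with mean at most $p_{\max}nr_n^d$. For fixed $\varepsilon>0$ and large $n$, Bernstein's inequality and (2) give

$$\Pr\big(|P_n(C)-P(C)|>\varepsilon r_n^d\big)\le2\exp\Big(-\frac{\varepsilon^2nr_n^d}{2p_{\max}+\varepsilon}\Big)\le n^{-3}.$$

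Only $O(n)$ boxes meet $\mathcal X$. By the Borel–Cantelli lemma, almost surely

$$\max_C|P_n(C)-P(C)|=o(r_n^d).\tag{3}$$

Fix a sample sequence that satisfies (3). The rest of the proof is deterministic. Write $\hat x$ for a vertex nearest to $x$, and $\|f\|_{Q,P}=(\int_Q|f|^t\,dP)^{1/t}$.

**Lemma 5 (Consequences of the histogram bound)**

1. *Uniformly over balls $B$ of radius $O(c_n)$, we have $|B\cap V_n|=nP(B)+o(k)$.*
2. *Uniformly over $x\in\mathcal X$, we have $\|x-\hat x\|=O(r_n)$.*
3. *For a fixed dyadic cube $Q\subset\mathcal X$, uniformly over $1$-Lipschitz functions $f$,*
$$\|f\|_{Q,P_n}=(1+o(1))\|f\|_{Q,P}+O(r_n).$$

**Proof** *Part 1.* The ball meets $O(c_n^d/r_n^d)$ boxes, and those that meet its boundary have total volume $o(c_n^d)$. Sum (3) over the boxes and use $nc_n^d=k/\eta_d$.

*Part 2.* By (3), $P_n(C)=(1+o(1))P(C)>0$ uniformly over boxes $C\subset\mathcal X$. By (1), there is such a box within distance $O(r_n)$ of $x$.

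*Part 3.* For large $n$, the cube $Q$ is a union of such boxes. Replace $f$ on each box by its value at the midpoint. This changes both norms by $O(r_n)$, after which they agree up to a factor $1+o(1)$. ∎

**Lemma 6 (Counting edges)**

1. *Uniformly over segments $[x,y]\subset\mathcal X$, with $b=\max_{[x,y]}p$,*
$$c_nD_{sp}(\hat x,\hat y)\le(1+o(1))\,b^{1/d}\|x-y\|+c_n.$$
2. *Fix a cube $Q$ and $\rho>0$ such that the closed $\rho$-neighborhood $U$ of $Q$ lies in the interior of $\mathcal X$. Put $a=\min_Up$. Uniformly over $x\in V_n\cap Q$ and $y\in V_n$,*
$$c_nD_{sp}(x,y)\ge(1-o(1))\,a^{1/d}\min\{\|x-y\|,\rho\}.$$

**Proof** *Part 1.* Fix $\lambda\in(0,1)$ and put $\ell=\lambda c_nb^{-1/d}$. Cut the segment into $\lceil\|x-y\|/\ell\rceil$ pieces of length at most $\ell$. If $[z,w]$ is a piece, then $\hat w$ lies in a closed ball of radius $\ell+O(r_n)$ around $\hat z$. On this ball $p\le b+o(1)$, by uniform continuity on $\mathcal X$. By Lemma 5(1), the ball holds at most $(\lambda^d+o(1))k\le k$ vertices. So $\hat z$ and $\hat w$ are equal or adjacent, and $D_{sp}(\hat x,\hat y)\le\|x-y\|/\ell+1$ for large $n$. Let $\lambda\uparrow1$.

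*Part 2.* Fix $\lambda>1$ and put $\ell=\lambda c_na^{-1/d}$. Suppose that an edge $uv$ with $u\in U$ is longer than $\ell$. By the definition of $G_n$, one of the open balls of radius $\|u-v\|$ around $u$ and $v$ holds at most $k$ vertices. Each of these two balls contains an open ball of radius $\ell$ centered within distance $\ell$ of $u$. For large $n$, this smaller ball lies in $\mathcal X$ and $p\ge a-o(1)$ on it. It therefore holds at least $(\lambda^d-o(1))k>k$ vertices, a contradiction.

Now follow any path from $x$ to $y$ until it ends or first moves farther than $\rho$ from $x$. Every edge used starts in $U$, so there are at least $\min\{\|x-y\|,\rho\}/\ell$ of them. Let $\lambda\downarrow1$. ∎

### 4.2. Tiling gives a good set of centers

To record where the error of a set $A\subset V_n$ arises, define the measure

$$\nu_n^A(S)=\int_S\Big(\frac{c_n}{h_n}D_{sp}(x,A)\Big)^tP_n(dx).$$

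Its total mass is $(c_n/h_n)^t\Phi_n(A)$, so optimal medoids minimize $\nu_n^A(\mathcal X)$.

**Lemma 7 (Upper bound on the optimal error)** *We have $\limsup_n\min_{|A|=K}\nu_n^A(\mathcal X)\le\theta$.*

**Proof** Fix a pattern $Z$, a number $\delta\in(0,1)$ and a large integer $j$.

We first spend $\delta K$ centers on a coarse grid. Let $N=\mathcal X\cap Mh_n\mathbb Z^d$, with $M=M(\delta)$ so large that $|N|\le\delta K$ for large $n$. By (1), each vertex is joined to a point of $N$ by a segment in $\mathcal X$ of length $O(Mh_n)$. By Lemma 6(1), the set $\hat N=\{\hat z:z\in N\}$ satisfies, for a constant $C_\delta$ and large $n$,

$$|\hat N|\le\delta K,\qquad\max_{x\in V_n}D_{sp}(x,\hat N)\le C_\delta\,h_n/c_n.\tag{4}$$

Next let $\mathcal Q_j$ be the family of dyadic cubes of side $2^{-j}$ contained in $\mathcal X$, and let $R_j$ be the part of $\mathcal X$ that they leave uncovered. In each $Q\in\mathcal Q_j$ form the set $Z_Q$ of Lemma 3(2), taking the largest $m$ with

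$$m^d|Z|\le(1-\delta)KP(Q).$$

The ratio of the two sides tends to $1$, since $K\to\infty$. Let $A$ consist of $\hat N$ and all $\hat z$ with $z\in\bigcup_QZ_Q$. Then $|A|\le K$, and we add arbitrary vertices until $|A|=K$.

Let $a$ and $b$ be the minimum and maximum of $p$ on a cube $Q\in\mathcal Q_j$. Lemmas 6(1) and 5(3), together with $r_n,c_n\ll h_n$, give

$$\nu_n^A(Q)^{1/t}\le(1+o(1))\,b^{1/d}h_n^{-1}\,\|\operatorname{dist}(\cdot,Z_Q)\|_{Q,P}+o(1).$$

By Lemma 3(2) and $\operatorname{Vol}(Q)\le P(Q)/a$,

$$\limsup_n\nu_n^A(Q)\le\frac{\theta(Z)\,(b\operatorname{Vol}(Q))^{1+s}}{((1-\delta)P(Q))^s}\le\frac{\theta(Z)}{(1-\delta)^s}\Big(\frac ba\Big)^{1+s}P(Q).$$

On the uncovered part, (3) and (4) give $\limsup_n\nu_n^A(R_j)\le C_\delta^tP(R_j)$.

Add these bounds and let $j\to\infty$. Then $b/a\to1$ uniformly over the cubes, and $P(R_j)\to0$ because $\partial\mathcal X$ has volume zero. So the limit superior in the lemma is at most $\theta(Z)/(1-\delta)^s$. Let $\delta\to0$ and take the infimum over $Z$. ∎

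### 4.3. Good centers follow the density

**Proof [Theorem 4].** Let $\mu_n$ be the uniform probability measure on $A_n$, and put $\nu_n=\nu_n^{A_n}$. By Lemma 7 and the compactness of $\mathcal X$, every subsequence has a further subsequence along which $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, with

$$\mu(\mathcal X)=1,\qquad\nu(\mathcal X)\le\theta.\tag{5}$$

It suffices to show that $\mu=P$.

*Step 1: a cube with few centers has a large error.* Take a dyadic cube $Q$ in the interior of $\mathcal X$, and let $\rho,U,a$ be as in Lemma 6(2). Fix a finite set $F$ that comes within distance $\rho$ of every point of $Q$, and put $Z_n=F\cup(A_n\cap U)$. For $x\in Q$,

$$\operatorname{dist}(x,Z_n)\le\min\{\operatorname{dist}(x,A_n),\rho\}.$$

Lemmas 6(2), 5(3) and 3(1), in this order, give

$$\begin{aligned}
\nu_n(Q)^{1/t}&\ge(1-o(1))\,a^{1/d}h_n^{-1}\,\|\operatorname{dist}(\cdot,Z_n)\|_{Q,P}-o(1)\\
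&\ge(1-o(1))\Big(\theta\,(a\operatorname{Vol}(Q))^{1+s}\,(K/|Z_n|)^s\Big)^{1/t}-o(1).
\end{aligned}$$

Since $Q$ and $U$ are closed and $|F|/K\to0$, we have $\limsup\nu_n(Q)\le\nu(Q)$ and $\limsup|Z_n|/K\le\mu(U)$. Hence $\nu(Q)\mu(U)^s\ge\theta\,(a\operatorname{Vol}(Q))^{1+s}$. Letting $\rho\to0$ yields

$$\nu(Q)\,\mu(Q)^s\ge\theta\,\Big(\operatorname{Vol}(Q)\min_Qp\Big)^{1+s}.\tag{6}$$

*Step 2: the equality case.* Let $q$ and $g$ be the densities of the absolutely continuous parts of $\mu$ and $\nu/\theta$. Divide (6) by $\theta\operatorname{Vol}(Q)^{1+s}$ and shrink $Q$ to a point. This gives $gq^s\ge p^{1+s}$ almost everywhere in $\mathcal X$. By the weighted arithmetic–geometric mean inequality,

$$p\;\le\;g^{\frac1{1+s}}\,q^{\frac s{1+s}}\;\le\;\frac{g+sq}{1+s}.$$

The left side integrates to $1$. By (5), the right side integrates to at most $1$. So both inequalities are equalities almost everywhere. The second forces $g=q$, and then the first gives $q=p$. Thus $\mu\ge P$. Both are probability measures, so $\mu=P$. ∎

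## 5. Boundary effects

The boundary needs some care even for convex domains. Edges near it are longer, and in dimension $d\ge2$ the resulting shortcuts bias kNN graph distances however large the sample is (Arias-Castro et al., 2018, Section 5). Our proof is unaffected, because it bounds $D_{sp}$ from below only locally and in the interior.

The cone condition served only to show that $\partial\mathcal X$ has volume zero and to produce the set $\hat N$ in (4). Elsewhere, Lemmas 5(2) and 6(1) were applied inside fixed dyadic cubes $Q\subset\mathcal X$, where they follow from (3) alone. So Theorem 4 holds for every compact $\mathcal X$ with boundary of volume zero on which, almost surely, vertex sets satisfying (4) exist for each $\delta$ and all large $n$.

This covering property is implied by two estimates that Alamgir et al. (2014) state with the boundary ignored. Their Proposition 11 covers $\mathcal X$ by $\lfloor\delta K\rfloor$ PD-balls of radius $O(\delta^{-1/d}h_n)$. Choose one vertex from each ball that contains any. The upper bound in their Lemma 6 then gives (4). Our proof therefore also applies to every domain with boundary of volume zero on which those two estimates are valid.

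Compactness and connectedness alone cannot replace the cone condition in Theorem 4.

**Proposition 8 (Some regularity of the domain is needed)** *For $d\ge2$ there is a compact connected set $\mathcal X\subset\mathbb R^d$ with the following property. For every positive continuous density on $\mathcal X$, there is a sequence $K=\Theta(\log n)$ such that, with $k=\lceil\sqrt n\rceil$, almost surely the uniform measures on any optimal $K$-medoids converge to a point mass.*

The proof is in Appendix A. We have not examined whether the PD-optimal centers are unique on this domain. Since the example works for every admissible density, a uniqueness assumption could exclude it only by failing for all of them.

## Appendix A. Proof of Proposition 8

For $j\ge1$, let $B_j$ be the closed ball with center $4^{-j}e_1$ and radius $4^{-j}/10$. Let $\mathcal X$ be the union of these balls and the segment $[0,e_1/4]$. This set is compact and connected. Almost surely, all sample points lie in the balls and (3) holds. Lemma 5(1) then holds too, since its proof did not use the cone condition.

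Let $J$ be the largest integer with $np_{\min}\operatorname{Vol}(B_{J+1})\ge2k$, and put $T=\bigcup_{j>J}B_j$. Then $J=\Theta(\log n)$ and $4^{-J}=\Theta(c_n)$. By Lemma 5(1), for large $n$ each of the sets $B_1,\dots,B_J,T$ holds more than $k$ vertices, and $T$ holds $O(k)$. Each of these sets has diameter smaller than its distance from the others, so no edge joins two of them.

Every component of $G_n$ has more than $k$ vertices, so $T$ contains $O(1)$ components. For $j\le J$, the ball $B_j$ has radius much larger than $r_n$. Each of its points is therefore within $O(r_n)$ of a box inside $B_j$, and hence of a vertex. The proof of Lemma 6(1) now applies to the segments in these balls and shows that $V_n\cap B_j$ is a single component.

Thus $G_n$ has $J+O(1)$ components. Take $K=J+\lceil\sqrt J\rceil$. For large $n$ the optimal error is finite, so every optimal set has a center in each of $B_1,\dots,B_J$. These balls shrink to the origin and $J/K\to1$. The uniform measures on the medoids therefore converge to the point mass at the origin. ∎
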